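# Energy-Constrained Code Design for Radar STAP in Signal-Dependent Clutter: Sharp Approximation Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A slow-time radar code modulates the clutter along with the target. We determine how well the output signal-to-interference-plus-noise ratio (SINR) of space-time adaptive processing (STAP) can then be maximized in polynomial time, under an energy constraint and for arbitrary known clutter and interference covariances. The radar has $N$ pulses, $M$ receive channels, and $L$ orthogonal waveforms per pulse, which see the same clutter and independent, identically distributed interference. The ordinary coded pulse train has $L=1$. We give a randomized algorithm that comes within a factor arbitrarily close to $L/(L-M)$ of the SINR attainable with unlimited waveforms when $L>M$, and within $(1+o(1))M\ln N$ when $L=M$. For fixed $L$ and $M$, both factors are sharp, including the constants. They are also the best polynomial-time approximation ratios for the $L$-waveform problem, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same hypothesis, no ratio polynomial in $N$ is achievable when $L<M$.

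**Index Terms**—Hardness of approximation, semidefinite programming relaxation, signal-dependent clutter, space-time adaptive processing (STAP), waveform diversity.

## I. INTRODUCTION

An agile transmitter is useful for STAP only if a good code can be computed. De Maio *et al.* [1] studied this question for the space-time model of Ward [2]. They maximized the SINR under Doppler accuracy and similarity constraints, and showed that a semidefinite program (SDP) followed by a rank-one decomposition solves the problem in all but one exceptional case. Their disturbance covariance does not depend on the code, which makes the SINR a quadratic form. Clutter, however, is an echo of the transmitted signal and carries the same code as the target.

Design in signal-dependent clutter goes back at least to [3]. The usual methods improve the code and the receive filter iteratively [4]–[7]; see [8] for a recent survey. The problem is convex in the transmit covariance when the rank of that matrix is unrestricted [9]. The works closest to ours are [10] and [11]. Naghsh *et al.* [10] relax the single-channel slow-time problem to a convex one and then extract a code by rank-one approximation. O'Rourke *et al.* [11] relax a joint fast-time signal and filter design for STAP. To the best of our knowledge, no approximation ratio has been established for these methods with general clutter and interference covariances.

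We find the best possible ratio for slow-time coding. We allow $L$ orthogonal waveforms per pulse and any number of transmit antennas; waveform diversity and multiple transmitters are both raised in [1]. Under the model of Section II, the answer depends on how $L$ compares with the number $M$ of receive channels.

| Regime ($L,M$ fixed) | Largest SINR loss against unlimited waveforms | Best polynomial-time ratio, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
|---|---|---|
| $L>M$ | $L/(L-M)$ | $L/(L-M)$, up to a factor $1\pm\varepsilon$ |
| $L=M$ | $(1+o(1))M\ln N$ | $M\ln N$, up to a factor $1\pm\varepsilon$ |
| $L<M$ | unbounded | exceeds every power of $N$ |

Thus $2M$ waveforms lose at most a factor 2, however long the pulse train is. For comparison, rank reduction by counting constraints [12] gives an exact solution with $M\sqrt N$ waveforms. For a single waveform, the problem of [10] has approximation threshold $\ln N$, and a second receive channel already rules out every polynomial ratio.

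The algorithm differs from standard Gaussian randomization [13] in what is randomized. Randomizing the code can destroy the clutter nulls of the relaxed solution. We randomize the *filter* and then solve linear equations for the code. The combined transmit-receive response is preserved exactly, so the loss does not depend on the clutter.

Several tools come from earlier work. The factor $L/(L-M)$ is an inverse Wishart moment, of the kind underlying the Reed–Mallett–Brennan rule [14] and randomized low-rank approximation [15]. Our hardness proof for $L\ge M$ uses the smooth label cover framework of [16], [17], including its linear encoding and two-list decoding. That framework gives tight constants for $2\to q$ norms with $-1<q<2$ in [18]. Our case $L=M=1$ corresponds to $q=-2$, where the Gaussian moment is infinite. The new ingredients are a matrix-valued test and a local limit theorem that recovers the constant in front of the divergence.

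Section II states the model. Section III gives the algorithm and its extension to Doppler accuracy requirements. Section IV shows that the guarantees cannot be improved, and Section V concludes. Proofs are in the Appendix.

### A. Notation

The symbols $(\cdot)^\dagger$, $(\cdot)^+$, and $\otimes$ denote conjugate transpose, pseudoinverse, and Kronecker product. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $[A_1;\dots;A_N]$ for vertical stacking, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\operatorname{avg}$ for an arithmetic mean. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

The radar has $T$ transmit antennas and $M$ receive channels. In pulse $n$, the antennas emit combinations of $L$ orthonormal waveforms with coefficients $C_n\in\mathbb C^{T\times L}$. The *code* is $C=[C_1;\dots;C_N]$, with $\|C\|=1$. After matched filtering, the range cell under test gives the $M\times L$ matrices

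$$R_n=(\alpha P_n+D_n)C_n+Z_n,\qquad n=1,\dots,N. \tag{1}$$

Here $P_n,D_n\in\mathbb C^{M\times T}$ are the target and clutter responses, and $\alpha$ is the target amplitude. We make the following assumptions.

- The entries of the $P_n$ form a known steering vector $p\ne0$.
- The entries of the $D_n$ form a $\mathcal{CN}(0,K)$ vector, with known $K\succeq0$. The clutter is common to the $L$ waveforms, and returns from other range cells are not modeled.
- The $L$ columns of $[Z_1;\dots;Z_N]$ are independent $\mathcal{CN}(0,\Sigma)$ vectors, independent of the clutter. The known matrix $\Sigma\succ0$ describes interference and noise.

For $T=L=1$ and $K=0$, this is the model of [1]. For $T=L=M=1$, it is the model of [10] with known target Doppler.

A filter $W=[W_1;\dots;W_N]$, with $W_n\in\mathbb C^{M\times L}$, produces the output $\sum_n\operatorname{tr}(W_n^\dagger R_n)$. Target and clutter enter it only through the *two-way responses*

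$$Y_n=W_nC_n^\dagger ,$$

whose entries we list in a vector $y$, in the same order as $p$. The optimum SINR is $|\alpha|^2\gamma(C)$, where

$$\gamma(C)=\max_{W\neq0}\frac{|p^\dagger y|^2}{y^\dagger Ky+\operatorname{tr}(W^\dagger\Sigma W)}. \tag{2}$$

Let $\gamma_L$ be the maximum of $\gamma(C)$ over codes with $L$ waveforms, and let $\gamma_\infty=\sup_L\gamma_L$. Absorbing the normalization of $C$, the design problem becomes

$$\frac1{\gamma_L}=\min_{C,W}\frac{y^\dagger Ky+\|C\|^2\operatorname{tr}(W^\dagger\Sigma W)}{|p^\dagger y|^2}. \tag{3}$$

This ratio is unchanged when $C$ and $W$ are rescaled separately.

The guarantees improve when pulse-to-pulse correlation of the interference comes from only $J$ directions, that is, when

$$\Sigma=\Sigma_0+(I_N\otimes P_J)\,\Sigma_1\,(I_N\otimes P_J)^\dagger . \tag{4}$$

Here $P_J\in\mathbb C^{M\times J}$, $\Sigma_1\succeq0$, and $\Sigma_0\succ0$ is block diagonal with $M\times M$ blocks. We put $m=\min(M,J+T)$ if such a representation is given, and $m=M$ otherwise.

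## III. SOLUTION TO THE OPTIMIZATION PROBLEM

### A. Relaxation and Filter Randomization

Replace $WW^\dagger$ by a matrix $\Omega$ with $M\times M$ diagonal blocks $\Omega_{nn}$, and replace $C_nC_n^\dagger$ by $E_n$. This gives the convex problem

$$\mathrm{RP}\ \begin{cases}\underset{y,\Omega,E_n}{\text{minimize}} & y^\dagger Ky+\operatorname{tr}(\Sigma\Omega)\\ \text{subject to} & p^\dagger y=1,\quad \Omega\succeq0,\quad \sum_n\operatorname{tr}E_n\le1,\\[2pt] & \begin{bmatrix}\Omega_{nn}&Y_n\\ Y_n^\dagger&E_n\end{bmatrix}\succeq0,\quad n=1,\dots,N,\end{cases} \tag{5}$$

which can be written as an SDP.

*Lemma I:* The optimal value of RP is $1/\gamma_\infty$. From any optimal solution, one can compute another with $\operatorname{rank}\Omega_{nn}\le m$ for every $n$.

*Proof:* See Appendix A.

---

**Algorithm 1: Code design by filter randomization**

**Input:** $p$, $K$, $\Sigma$, and $L\ge m$.

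1. Find a solution $(y,\Omega)$ of RP as in Lemma I, and factor $\Omega=FF^\dagger$.
2. Draw a standard Gaussian matrix $G$ with $L$ columns, and set $W=FG$.
3. Set $C_n=(W_n^+Y_n)^\dagger$ for every $n$.
4. Repeat steps 2 and 3, and keep the code $C/\|C\|$ with the largest SINR.

---

With $\ell=1+\ln(mN)$, define

$$\rho=\begin{cases}L/(L-m), & L>m,\\ m\,(1+1/\ell)^2\,\ln\big(1+(\ell+1)mN\big), & L=m.\end{cases} \tag{6}$$

For fixed $m$, the second expression is $(1+o(1))\,m\ln N$.

**Theorem I:** If $L\ge m$, then $\gamma_L\ge\gamma_\infty/\rho$. Moreover, for $0<\varepsilon\le1$, each trial of Algorithm 1 produces, with probability at least $\varepsilon/4$, a code whose SINR (2) is at least

$$\frac{\gamma_\infty}{(1+\varepsilon)^2\rho}.$$

*Proof:* See Appendix B.

A failure probability $\beta$ therefore requires one SDP and $O(\varepsilon^{-1}\ln(1/\beta))$ trials. The rounding argument applies to every feasible point of RP, so the tolerance of the SDP solver can be absorbed into $\varepsilon$.

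For example, take one transmitter and interference of the form (4). Then $2(J+1)$ waveforms attain at least half of $\gamma_\infty$, for every array size, pulse count, and clutter covariance.

### B. Doppler Accuracy and Similarity

In [1], the Cramér–Rao bound (CRB) on each of the temporal and spatial Doppler frequencies $f_t,f_s$ is computed with all other parameters known, because the joint bound gives intractable constraints there. Here the joint bound has the same form as (2).

Let $\theta=(\Re\alpha,\Im\alpha,f_t,f_s)$ and $\dot P=\partial(\alpha p)/\partial\theta$. Write the mean of the vectorized data as $\alpha\Phi p$ and their covariance as $\Psi$. The Fisher matrix is $2\Re(\dot P^\dagger\Phi^\dagger\Psi^{-1}\Phi\dot P)$. By the least-norm formula, twice the CRB on $\theta_i$ is the minimum of $w^\dagger\Psi w$ subject to $\Re(\dot P^\dagger\Phi^\dagger w)=e_i$.

If $w$ is the vectorized filter, then $\Phi^\dagger w=y$. Hence both this quantity and $1/\gamma(C)$ are criteria of the form

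$$\Delta_q(C)=\min_W\{\,y^\dagger Ky+\operatorname{tr}(W^\dagger\Sigma W)\ :\ y\in\mathcal A_q\}, \tag{7}$$

where $\mathcal A_q$ is a real affine set not containing zero. The minimum is $+\infty$ if no filter is feasible.

**Theorem II:** Let $\Delta_1,\dots,\Delta_Q$ be criteria of the form (7) with nonempty $\mathcal A_q$, and let $b_1,\dots,b_Q>0$.

(a) Let $\Delta^\star$ be the infimum of $\max_q\Delta_q(C)/b_q$ over codes with any number of waveforms. If $L>QM$, then for each fixed $\varepsilon>0$ a randomized polynomial-time algorithm finds an $L$-waveform code with

$$\max_q\frac{\Delta_q(C)}{b_q}\le(1+\varepsilon)^2\,\frac{L+\sqrt{QL}}{L-QM}\,\Delta^\star .$$

(b) Let $T=L=1$, let $\Sigma$ be block diagonal across pulses, and let $c_0$ be a unit-norm reference code. Minimizing $\Delta_1(c)$ subject to $\|c\|=1$, $\|c-c_0\|^2\le\epsilon_0$, and $\Delta_q(c)\le b_q$ for $q\ge2$ is equivalent to a second-order cone program.

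*Proof:* See Appendix C.

Part (b) is elementary. It covers thermal noise and barrage jamming as modeled in [2], together with an arbitrary clutter covariance. The hardness results below are therefore due to interference that is correlated between pulses.

## IV. PERFORMANCE ANALYSIS

In this section $L$ and $M$ are fixed and $T=1$. The results extend to any $T$ by giving the additional antennas zero target and clutter responses. For $L\ge M$, put

$$\rho^\star=\begin{cases}L/(L-M),&L>M,\\ M\ln N,&L=M.\end{cases}$$

### A. Optimality of the Guarantees

The first result says that the loss in Theorem I is unavoidable for any method of choosing the code.

**Theorem III:** If $L\ge M$ and $\varepsilon>0$, then for every sufficiently large $N$ there are $p,K,\Sigma$ with $\gamma_\infty/\gamma_L\ge(1-\varepsilon)\rho^\star$. If $L<M$, the ratio $\gamma_\infty/\gamma_L$ is unbounded for some fixed $N$.

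An algorithm might still come closer to $\gamma_L$ than to $\gamma_\infty$. The second result excludes this in the worst case. We say that an algorithm *achieves ratio $r$* if, on every rational input with $N$ sufficiently large, it returns with probability at least $2/3$ a code with $\gamma(C)\ge\gamma_L/r$. Let $\kappa$ be the condition number of $\Sigma$.

**Theorem IV:** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon\in(0,1)$.

(a) If $L\ge M$, no randomized polynomial-time algorithm achieves ratio $(1-\varepsilon)\rho^\star$.

(b) If $L<M$, no such algorithm achieves ratio $\kappa^{1-\varepsilon}$, or ratio $N^a$ for any fixed $a$.

*Proof of Theorems III and IV:* See Appendixes G–I.

The exponent of $\kappa$ in (b) is sharp. Replacing $\Sigma$ by $\lambda_{\min}(\Sigma)I$ changes every SINR by a factor between 1 and $\kappa$, and Theorem II(b) solves the modified problem.

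### B. Worst-Case Scenarios

For a subspace $\mathcal V\subseteq\mathbb C^{MN}$ and $t>0$, consider

$$p=\mathbf 1_N\otimes e_1,\qquad K=t\,(I-pp^\dagger/N),\qquad \Sigma=I+t\,\Pi_{\mathcal V^\perp}, \tag{8}$$

where $\Pi$ denotes an orthogonal projector. This $p$ is a zero-Doppler steering vector in beamspace. For large $t$, the clutter fixes the two-way response and the interference confines the filter to $\mathcal V$.

The transmit energy needed by one pulse is measured, for $W\in\mathbb C^{M\times L}$ and $\eta>0$, by

$$\varphi_\eta(W)=e_1^\dagger(WW^\dagger+\eta I)^{-1}e_1=\min_s\Big\{\|s\|^2+\frac{\|e_1-Ws\|^2}{\eta}\Big\}. \tag{9}$$

This function decreases with $\eta$ and with $WW^\dagger$. In particular,

$$\varphi_\eta(aW)\ge b^{-2}\varphi_{\eta/b^2}(W)\qquad(0\le a\le b,\ b>0). \tag{10}$$

*Lemma II:* In scenario (8), the following hold.

1. If the $L$ columns of $W$ lie in $\mathcal V$ and $W_ns_n=e_1$ for all $n$, then $1/\gamma_L\le\operatorname{avg}\|W_n\|^2\cdot\operatorname{avg}\|s_n\|^2$.
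2. Suppose that $\operatorname{avg}\varphi_\eta(W_n)\ge\mu$ whenever the $L$ columns of $W$ lie in $\mathcal V$ and $\operatorname{avg}\|W_n\|^2\le1$. If $t\ge2N/(\varepsilon\eta)$, then $1/\gamma_L\ge\mu/(1+\varepsilon)$.

*Proof:* See Appendix D.

Now let $L\ge M$ and $0<\varepsilon<1/10$. Define a random $M\times M$ matrix $B=a(U+\sigma Z)$. Here $U$ is Haar unitary, $Z$ is independent of $U$ with a smooth radial bump density supported in the unit ball, and $a$ is chosen so that $\mathbb E B^\dagger B=I$. We fix $\sigma>0$ so small that all singular values of $B$ lie in $[1-\varepsilon,1+\varepsilon]$. The density of $B$ is smooth, compactly supported, and invariant under left and right unitary multiplication.

A single copy of $B$ is well conditioned. A sum of many small independent contributions is asymptotically at least as costly to invert as a Gaussian matrix. To state this, put

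$$\mu(\eta)=\begin{cases}ML/(L-M),&L>M,\\ M^2\ln(1/\eta),&L=M.\end{cases}$$

*Lemma III:* There are $\delta,\eta_0>0$ with the following property. Let $k\ge1$, and let $X=[X_1;\dots;X_k]$ have $M\times L$ blocks with $\|X\|=1$ and $\max_i\|X_i\|\le\delta$. Then, for independent copies $B_i$ of $B$,

$$\mathbb E\,\varphi_\eta\Big(\sum_iB_iX_i\Big)\ge(1-\varepsilon)\mu(\eta)\qquad(0<\eta\le\eta_0). \tag{11}$$

The same bound holds for $G\Lambda^{1/2}/\sqrt M$, where $G$ is $M\times L$ standard Gaussian and $\Lambda\succeq0$ has trace one.

*Proof:* See Appendix E.

The next lemma replaces the expectation by an average over finitely many pulses.

*Lemma IV:* Let $A$ be a random $M\times d$ matrix with $\mathbb EA^\dagger A=I$. Let $\mathcal X$ be a set of unit-norm $d\times L$ matrices such that $\mathbb E\varphi_\eta(AX)\ge(1-\varepsilon)\mu(\eta)$ for all $X\in\mathcal X$ and $\eta\le\eta_0$. Take independent copies $A_1,\dots,A_H$, each possibly perturbed by at most $H^{-3}$ in norm, and set $\eta_H=H^{\varepsilon-1}$. With probability tending to one as $H\to\infty$,

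$$\begin{aligned}\operatorname{avg}_h\|A_hX\|^2&\ge(1-\varepsilon)\|X\|^2&&\text{for all }X,\\ \operatorname{avg}_h\varphi_{\eta_H}(A_hX)&\ge(1-3\varepsilon)\mu(\eta_H)&&\text{for all }X\in\mathcal X.\end{aligned} \tag{12}$$

*Proof:* See Appendix F.

Finally, a *label cover* instance is a regular graph $(V,E)$ with maps $\pi_{eu},\pi_{ev}:\{1,\dots,k\}\to\{1,\dots,k'\}$ for each edge $e=(u,v)$. A labeling $(i_v)_{v\in V}$ satisfies $e$ if $\pi_{eu}(i_u)=\pi_{ev}(i_v)$.

**Proposition I:** For all $\zeta,\omega>0$, there are constants $k,k'$, and a constant $t_0$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.

1. For every $v$ and $i\ne i'$, at most an $\omega$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
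2. Every fiber of every $\pi_{ev}$ has at most $t_0$ elements.
3. Every set of $\beta|V|$ vertices spans at least $\beta^2|E|/2$ edges.

*Proof:* See [16] and [17, Theorem 2.1].

## V. CONCLUSION

For model (1) under an energy constraint, we have determined both the worst-case value of additional waveforms and the best polynomial-time approximation ratio. The two coincide for $L\ge M$, and one SDP with filter randomization attains them up to an arbitrarily small relative error.

The lower bounds use general covariance matrices, and we do not know whether they persist when the interference is stationary in slow time. Constant-modulus codes and range-ambiguous clutter are not covered. The similarity constraint is handled only when the interference is uncorrelated between pulses.

## APPENDIX

### A. Proof of Lemma I

A pair $(C,W)$ with $\|C\|=1$ and $p^\dagger y=1$ gives the feasible point $\Omega=WW^\dagger$, $E_n=C_nC_n^\dagger$. Hence the value of RP is at most $1/\gamma_\infty$. The value is attained: on a sublevel set, $\Sigma\succ0$ bounds $\Omega$, and the block constraints then bound $y$.

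Conversely, take an optimal point and write $\Omega=FF^\dagger$ with $F=[F_1;\dots;F_N]$. The block constraints give

$$\operatorname{range}Y_n\subseteq\operatorname{range}F_n,\qquad Y_n^\dagger\Omega_{nn}^+Y_n\preceq E_n. \tag{13}$$

Put $C_n^\dagger=F_n^+Y_n$. Then $F_nC_n^\dagger=Y_n$ and $\|C\|^2\le\sum_n\operatorname{tr}E_n\le1$. Using $(C,F)$ in (3) gives the reverse inequality.

The rank bound is trivial for $m=M$. Under (4), let $\Pi_n$ project onto the span of the columns of $F_n^\dagger P_J$ and $C_n^\dagger$, and put $F_n'=F_n\Pi_n$. Then $\operatorname{rank}F_n'\le J+T$, and

$$P_J^\dagger F_n'=P_J^\dagger F_n,\qquad F_n'C_n^\dagger=Y_n,\qquad F_n'F_n'^\dagger\preceq F_nF_n^\dagger .$$

The point $(y,F'F'^\dagger,C_nC_n^\dagger)$ is feasible. Its cost due to $\Sigma_1$ is unchanged, and its cost due to $\Sigma_0$ has not increased. ∎

### B. Proof of Theorem I

Let $F_n=U_nS_nV_n^\dagger$ be a thin singular value decomposition of rank $r_n\le m$. Blocks with $r_n=0$ have $Y_n=0$ and can be ignored. We have $W_n=U_nS_nG_n$, where $G_n=V_n^\dagger G$ is $r_n\times L$ standard Gaussian.

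Since $L\ge r_n$, the matrices $W_n$ and $F_n$ have the same range almost surely. By (13), $W_nC_n^\dagger=Y_n$, so the two-way response is preserved. The ratio in (3) is therefore

$$y^\dagger Ky+ab\operatorname{tr}(\Sigma\Omega),\qquad a=\|C\|^2,\quad b=\frac{\operatorname{tr}(W^\dagger\Sigma W)}{\operatorname{tr}(\Sigma\Omega)}. \tag{14}$$

This is at most $\max(1,ab)/\gamma_\infty$, and $\mathbb Eb=L$.

Diagonalize $S_n^{-1}U_n^\dagger Y_nY_n^\dagger U_nS_n^{-1}=\sum_i\vartheta_{ni}u_{ni}u_{ni}^\dagger$. By (13), the nonnegative weights $\vartheta_{ni}$ sum to at most one over all $n,i$. Moreover,

$$a=\sum_{n,i}\frac{\vartheta_{ni}}{\xi_{ni}},\qquad \frac1{\xi_{ni}}=u_{ni}^\dagger(G_nG_n^\dagger)^{-1}u_{ni}.$$

By unitary invariance, $\xi_{ni}$ is distributed as the squared distance from one row of $G_n$ to the span of the other rows. It is thus a unit-scale gamma variable of shape $L-r_n+1$. No independence between these variables will be used.

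If $L>m$, then $\mathbb Ea\le1/(L-m)$, and Cauchy–Schwarz gives $\mathbb E\sqrt{ab}\le\sqrt\rho$. In this case let $\mathcal E$ be the whole probability space.

If $L=m$, put $\tau=1/((\ell+1)mN)$ and let $\mathcal E$ be the event that all $\xi_{ni}\ge\tau$. There are at most $mN$ variables, and each is below $\tau$ with probability at most $\tau$. Hence $\Pr(\mathcal E)\ge\ell/(\ell+1)\ge1/2$. For shape one,

$$\mathbb E[\xi^{-1};\,\xi\ge\tau]\le\int_\tau^\infty\frac{dx}{x(1+x)}=\ln(1+1/\tau).$$

For larger shapes, $\mathbb E\xi^{-1}\le1\le\ln(1+1/\tau)$. Therefore

$$\mathbb E\big[\sqrt{ab}\mid\mathcal E\big]\le(1+1/\ell)\sqrt{L\ln(1+1/\tau)}=\sqrt\rho .$$

In both cases some outcome has $ab\le\rho$. Since $\rho\ge1$, this proves the first claim. By Markov's inequality, $ab\le(1+\varepsilon)^2\rho$ has conditional probability at least $\varepsilon/(1+\varepsilon)$ given $\mathcal E$, which proves the second. ∎

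### C. Proof of Theorem II

(a) Each criterion has its own filter. Stack the $Q$ filters pulse by pulse, as though there were $QM$ receive channels, and stack their two-way responses $y_q$ in the same way. Impose the semidefinite and energy constraints of (5) on the stacked variables, together with $y_q\in\mathcal A_q$. Minimize

$$\max_q\ \big[y_q^\dagger Ky_q+\operatorname{tr}(\Sigma\Omega^{(q)})\big]/b_q,$$

where $\Omega^{(q)}$ is the principal submatrix belonging to filter $q$. This convex problem has value at most $\Delta^\star$.

The rounding of Appendix B preserves every $y_q$ and gives $\mathbb Ea\le1/(L-QM)$. The noise ratio $b^{(q)}$ of filter $q$, defined as in (14), is a convex combination of gamma variables of shape $L$. It has mean $L$ and variance at most $L$. Hence

$$\mathbb E\max_qb^{(q)}\le L+\Big(\sum_q\operatorname{Var}b^{(q)}\Big)^{1/2}\le L+\sqrt{QL}.$$

Apply Cauchy–Schwarz and Markov's inequality to $(a\max_qb^{(q)})^{1/2}$, and repeat the trial.

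(b) Put $x_n=|c(n)|^2$. Since $Y_n=\overline{c(n)}\,W_n$,

$$\Delta_q(c)=\min_{y\in\mathcal A_q}\Big\{y^\dagger Ky+\sum_n\frac{Y_n^\dagger\Sigma_{nn}Y_n}{x_n}\Big\},$$

with $0/0=0$. The expression in braces is jointly convex in $(x,y)$ and second-order cone representable. The phases of $c$ matter only for similarity, where it is best to copy those of $c_0$. The remaining constraints become $x\ge0$, $\sum_nx_n=1$, and $\sum_n|c_0(n)|\sqrt{x_n}\ge1-\epsilon_0/2$. These are also second-order cone representable. ∎

### D. Proof of Lemma II

For the first claim, take $C_n=s_n^\dagger$ in (3). Then $y=p$, the clutter term vanishes, and $\operatorname{tr}(W^\dagger\Sigma W)=\|W\|^2$.

For the second, rescale an optimal pair so that $p^\dagger y=N$ and $\|W\|^2=N$. Put $W'=\Pi_{\mathcal V}W$ and $s_n=C_n^\dagger$. Then

$$N^2/\gamma_L=t\|y-p\|^2+\|C\|^2\big(N+t\|W-W'\|^2\big).$$

It follows that $\operatorname{avg}\|s_n\|^2\le1/\gamma_L$ and

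$$\sum_n\|e_1-W_n's_n\|^2\le2\|y-p\|^2+2\|C\|^2\|W-W'\|^2\le\frac{2N^2}{t\gamma_L}.$$

Since $\operatorname{avg}\|W_n'\|^2\le1$, formula (9) gives

$$\mu\le\operatorname{avg}\varphi_\eta(W_n')\le\Big(1+\frac{2N}{t\eta}\Big)\frac1{\gamma_L}\le\frac{1+\varepsilon}{\gamma_L}.\qquad∎$$

### E. Proof of Lemma III

Suppose that no suitable $\delta,\eta_0$ exist. Then (11) fails along a sequence $(X^{(s)},\eta_s)$ with $\eta_s\to0$ and block norms at most $\delta_s\to0$. We omit the superscript on $X$. Right multiplication by a unitary matrix changes neither $\varphi_\eta$ nor the block norms. We may therefore assume that $\Lambda_s=X^\dagger X$ is diagonal with decreasing entries. Passing to a subsequence, $\Lambda_s\to\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$, with trace one.

Let $\chi(\Theta)=\mathbb E\exp(\sqrt{-1}\,\Re\operatorname{tr}\Theta^\dagger B)$. By the invariance and normalization of $B$, near zero we have

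$$\chi(\Theta)=\exp\big(-\|\Theta\|^2/(4M)+O(\|\Theta\|^4)\big). \tag{15}$$

The characteristic function of $W=\sum_iB_iX_i$ is $\prod_i\chi(\Theta X_i^\dagger)$.

**Case 1: $L>M$.** By (15), $W$ converges in law to $G\Lambda^{1/2}/\sqrt M$. For fixed $\eta$, the function $\varphi_\eta$ is bounded and continuous, and $\varphi_{\eta_s}\ge\varphi_\eta$ for large $s$. Thus

$$\liminf_s\mathbb E\varphi_{\eta_s}(W)\ge\mathbb E\varphi_\eta\big(G\Lambda^{1/2}/\sqrt M\big)\ge\mathbb E\varphi_\eta\big(G/\sqrt{ML}\big).$$

The second inequality holds because the middle expression is convex and symmetric in $\lambda_1,\dots,\lambda_L$. As $\eta\downarrow0$, the right side increases to $ML/(L-M)$, by the gamma law in Appendix B. This is a contradiction.

**Case 2: $L=M$.** Write $X=\tilde X\Lambda_s^{1/2}$ with $\tilde X^\dagger\tilde X=I$, completing the orthonormal columns if $\Lambda_s$ is singular. Put $V=\sum_iB_i\tilde X_i$, so that $W=V\Lambda_s^{1/2}$. Let $\chi_s$ be the characteristic function of $V$.

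*Step 1: The densities converge uniformly.* There is $c>0$ such that

$$|\chi(\Theta)|\le(1+c\|\Theta\|^2)^{-M^2-1}\quad\text{for all }\Theta. \tag{16}$$

Near zero this follows from (15), and near infinity from the rapid decay of $\chi$. On the compact region in between, it follows from $|\chi|<1$ after decreasing $c$.

Since $\sum_i\|\Theta\tilde X_i^\dagger\|^2=\|\Theta\|^2$ and $\prod_i(1+x_i)\ge1+\sum_ix_i$ for $x_i\ge0$, the function $\chi_s$ also satisfies (16). That bound is integrable on $\mathbb R^{2M^2}$. The laws of $V$ are tight, because $\mathbb E\|V\|^2=M$. Along a weakly convergent subsequence, dominated convergence and Fourier inversion show that their densities $g_s$ converge uniformly to a uniformly continuous density $g$.

*Step 2: Under $g$, the columns with $\lambda_j>0$ are independent $\mathcal{CN}(0,I/M)$ vectors, independent of the other columns.* Fix $\Theta=\Theta'+\Theta''$, where $\Theta'$ is supported on these columns and $\Theta''$ on the others. Then $\|\Theta'\tilde X_i^\dagger\|=O(\delta_s)$ uniformly in $i$.

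Call $i$ *heavy* if $\|\tilde X_i\|^2>\delta_s$, and *light* otherwise. There are at most $M/\delta_s$ heavy indices, so

$$\sum_{\rm heavy}\|\Theta'\tilde X_i^\dagger\|^2=O(\delta_s).$$

The variable $\sum_{\rm heavy}\Re\operatorname{tr}(\Theta'^\dagger B_i\tilde X_i)$ thus has variance $o(1)$. Consequently, the products of the heavy factors of $\chi_s$ at $\Theta$ and at $\Theta''$ differ by $o(1)$.

For the light factors, (15) applies with total error $O(\delta_s)$ in the exponent. Also,

$$\sum_{\rm light}\|\Theta\tilde X_i^\dagger\|^2=\|\Theta\|^2-\sum_{\rm heavy}\|\Theta\tilde X_i^\dagger\|^2=\|\Theta'\|^2+\sum_{\rm light}\|\Theta''\tilde X_i^\dagger\|^2+o(1).$$

Hence $\chi_s(\Theta)=e^{-\|\Theta'\|^2/(4M)}\chi_s(\Theta'')+o(1)$, as required.

*Step 3: The logarithmic coefficient.* Put $\psi_j(V;\eta)=[(V^\dagger V+\eta I)^{-1}]_{jj}$. Fix $\beta>0$ and let $\Gamma=\Lambda+\beta I$, so that $\Gamma\succeq\Lambda_s$ for large $s$. The law of $W$ is left unitarily invariant and $V$ is square. Therefore

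$$\begin{aligned}\mathbb E\varphi_\eta(W)&=\tfrac1M\,\mathbb E\operatorname{tr}(WW^\dagger+\eta I)^{-1}\\&\ge\tfrac1M\,\mathbb E\operatorname{tr}\big[\Gamma^{-1}(V^\dagger V+\eta\Gamma^{-1})^{-1}\big]\ \ge\ \frac1M\sum_j\frac{\mathbb E\psi_j(V;\eta/\beta)}{\lambda_j+\beta}.\end{aligned} \tag{17}$$

Let $V_{-j}$ be $V$ without its column $v_j$. When $V_{-j}$ has full rank, write $v_j=u+z\nu$, where $u\in\operatorname{range}V_{-j}$, $z\in\mathbb C$, and $\nu$ is a measurably chosen unit normal to that range. Then

$$\frac1{\psi_j(V;\eta)}=\min_{x:\,x_j=1}\big\{\|Vx\|^2+\eta\|x\|^2\big\}\le|z|^2+\eta\big(1+\|V_{-j}^+u\|^2\big).$$

On a compact set $\mathcal K$ of such pairs $(V_{-j},u)$, the right side is at most $|z|^2+c_{\mathcal K}\eta$. Integrating over $\mathcal K$ and $|z|\le r$ gives

$$\mathbb E\psi_j(V;\eta)\ge\pi\ln\Big(1+\frac{r^2}{c_{\mathcal K}\eta}\Big)\inf_{|z|\le r}\int_{\mathcal K}g_s(V_{-j},u+z\nu)\,du\,dV_{-j}.$$

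Set $\eta=\eta_s/\beta$ and divide by $\ln(1/\eta_s)$. Let $s\to\infty$, then $r\to0$, and finally let $\mathcal K$ exhaust all pairs. Step 1 and (17) yield

$$\liminf_s\frac{\mathbb E\varphi_{\eta_s}(W)}{\ln(1/\eta_s)}\ge\frac1M\sum_j\frac{a_j}{\lambda_j+\beta},\qquad a_j=\pi\iint g(V_{-j},u)\,du\,dV_{-j}. \tag{18}$$

For $M=1$, this means $a_1=\pi g(0)$.

If all $\lambda_j>0$, Step 2 gives $a_j=M$. The right side of (18) is then at least $M^2/(1+M\beta)$.

If $\lambda_M=0$, then $M\ge2$ and $\lambda_1>0$. By Step 2, $g$ is a positive Gaussian density in $v_1$ times a continuous density in $(v_2,\dots,v_M)$. Choose linearly independent $v_2,\dots,v_M$ at which the latter density is positive, and take $v_1=v_M$. At this point $g>0$, the matrix $V_{-M}$ has full rank, and $v_M$ lies in its range. Hence $a_M>0$, and the right side of (18) is at least $a_M/(M\beta)$.

In either situation, letting $\beta\downarrow0$ shows that the left side of (18) is at least $M^2$. This contradicts the choice of the sequence and proves (11).

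For the Gaussian assertion, take any block matrix $X^0$ with $X^{0\dagger}X^0=\Lambda$. Stack $k$ copies of $X^0/\sqrt k$, and let $k\to\infty$ in (11) with $\eta$ fixed. ∎

### F. Proof of Lemma IV

The law of large numbers gives the first inequality in (12). It also gives $\operatorname{avg}\|A_h\|\le2\sqrt d$ with probability tending to one.

The function $\varphi_\eta$ takes values in $[0,1/\eta]$. It is $\eta^{-3/2}$-Lipschitz, because its gradient has norm at most

$$2\,\|(WW^\dagger+\eta I)^{-1}e_1\|\,\|W^\dagger(WW^\dagger+\eta I)^{-1}e_1\|\le2\cdot\eta^{-1}\cdot\tfrac12\eta^{-1/2}.$$

For large $H$ we have $\eta_H\le\eta_0$ and $\mu(\eta_H)\ge1$. Fix $X\in\mathcal X$ and consider the unperturbed samples. By the multiplicative Chernoff bound, their average is below $(1-\varepsilon)^2\mu(\eta_H)$ with probability at most $\exp(-\varepsilon^2(1-\varepsilon)H^{\varepsilon}/2)$.

Take a union bound over an $H^{-3}$-net contained in $\mathcal X$, which can be chosen with $H^{O(1)}$ points. Passing to arbitrary $X\in\mathcal X$ and perturbing the samples changes the average by $O(H^{-3/2})$. This proves the second inequality. ∎

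### G. Proof of Theorem III for $L\ge M$

Here and in Appendix H, it suffices to obtain a factor $1-O(\varepsilon)$ for every small rational $\varepsilon$.

Fix $d\ge M/\varepsilon$, and let $A$ be $M\times d$ with independent $\mathcal{CN}(0,1/M)$ entries. By the Gaussian assertion of Lemma III, Lemma IV applies with $\mathcal X$ the entire unit sphere. Take $H=N$ samples, and use scenario (8) with

$$\mathcal V=\{[A_1x;\dots;A_Nx]:x\in\mathbb C^d\},\qquad t=2N/(\varepsilon\eta_N).$$

A filter with columns in $\mathcal V$ has $W_n=A_nX$ for some $X$. If $\operatorname{avg}\|W_n\|^2\le1$, then (12) gives $\|X\|^2\le1/(1-\varepsilon)$. By (10) and (12),

$$\operatorname{avg}\varphi_{\eta_N}(W_n)\ge(1-\varepsilon)(1-3\varepsilon)\mu(\eta_N).$$

Lemma II now gives $1/\gamma_L\ge(1-O(\varepsilon))M\rho^\star$.

With $d$ waveforms, take $W_n=A_n$ and $s_n=A_n^+e_1$. By the law of large numbers, $\operatorname{avg}\|W_n\|^2\to d$ and $\operatorname{avg}\|s_n\|^2\to M/(d-M)$. Lemma II gives $1/\gamma_\infty\le(1+O(\varepsilon))M$. Both bounds hold simultaneously with probability tending to one. ∎

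### H. Proof of Theorem IV(a)

*Construction.* Take $\delta$ from Lemma III. In Proposition I, set $\zeta=\varepsilon^2\delta^4/64$, which fixes $t_0$. Then set $b=16t_0^2/\delta^2$ and $\omega=\varepsilon^2/(4b^2)$.

Given an instance, apply Lemma IV to $A=[B_1,\dots,B_k]$, with $\mathcal X$ the set of unit-norm matrices whose blocks have norm at most $\delta$. Let $H$ be the larger of $\lceil|V|^{1/\varepsilon}\rceil$ and a sufficiently large constant. Draw rational approximations $A_h=[B_{h1},\dots,B_{hk}]$ of accuracy $H^{-3}$. Then (12) holds with probability at least $0.99$.

There are $N=|V|H\le H^{1+\varepsilon}$ pulses, indexed by pairs $(v,h)$. Let $\mathcal V$ consist of all vectors $(A_hx_v)_{v,h}$ in which the vectors $x_v=[x_{v1};\dots;x_{vk}]$, with $x_{vi}\in\mathbb C^M$, satisfy

$$\sum_{i:\,\pi_{eu}(i)=a}x_{ui}=\sum_{i:\,\pi_{ev}(i)=a}x_{vi}\qquad\text{for every edge }e=(u,v)\text{ and every }a. \tag{19}$$

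Use scenario (8) with $\eta=\varepsilon\eta_H$ and $t=\lceil2N/(\varepsilon\eta)\rceil$. The law of $A$ is fixed, and the projector onto $\mathcal V$ is obtained by rational linear algebra. The construction therefore takes randomized polynomial time.

*Satisfiable instances.* Let $(i_v)$ satisfy all edges. Set $X_{vi}=[I_M,\,0]$ if $i=i_v$, and $X_{vi}=0$ otherwise. Every column satisfies (19), and $W_{vh}=[B_{hi_v},\,0]$. Take $s_{vh}=[B_{hi_v}^{-1}e_1;\,0]$. Lemma II gives

$$1/\gamma_L\le(1+O(\varepsilon))M. \tag{20}$$

*Instances of value less than $\zeta$.* Let $W_{vh}=A_hX_v$, where the columns of $(X_v)$ satisfy (19) and $\operatorname{avg}\|W_{vh}\|^2\le1$. Call $v$ *peaked* if $\|X_{vi}\|>\delta\|X_v\|$ for some $i$. We claim that less than an $\varepsilon$ fraction of the vertices are peaked.

Suppose otherwise. For each peaked vertex, define

$$\mathcal L_v=\{i:\|X_{vi}\|\ge\delta\|X_v\|/2\},\qquad \mathcal L_v'=\{i:\|X_{vi}\|\ge\delta\|X_v\|/(4t_0)\}.$$

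These sets have at most $4/\delta^2$ and $b$ elements, respectively. By property 3, at least an $\varepsilon^2/2$ fraction of the edges have two peaked endpoints. By property 1 and regularity, at most an $\omega b^2=\varepsilon^2/4$ fraction have a peaked endpoint $v$ for which $\pi_{ev}$ is not injective on $\mathcal L_v'$. Thus at least an $\varepsilon^2/4$ fraction have two peaked endpoints and both injectivity properties.

Take such an edge $e=(u,v)$, with $\|X_u\|\ge\|X_v\|$. Choose $i$ with $\|X_{ui}\|>\delta\|X_u\|$, and put $a=\pi_{eu}(i)$. By injectivity and property 2, the left side of the matrix form of (19) has norm at least $3\delta\|X_u\|/4\ge3\delta\|X_v\|/4$.

On the right side, the terms outside $\mathcal L_v'$ have total norm at most $\delta\|X_v\|/4$, and at most one term lies in $\mathcal L_v'$. That term must exist and have norm at least $\delta\|X_v\|/2$. Hence some pair in $\mathcal L_u\times\mathcal L_v$ satisfies $e$.

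Label each peaked vertex independently and uniformly from $\mathcal L_v$. The expected fraction of satisfied edges is at least $(\varepsilon^2/4)(\delta^2/4)^2=\zeta$. This contradiction proves the claim.

For a vertex that is not peaked, (10) and (12) give

$$\operatorname{avg}_h\varphi_\eta(A_hX_v)\ge\frac{(1-3\varepsilon)\mu(\eta_H)}{\|X_v\|^2+\varepsilon}.$$

For $X_v=0$, this follows directly from $1/\eta_H\ge\mu(\eta_H)$, which holds for large $H$. Also, (12) gives $\operatorname{avg}_v\|X_v\|^2\le1/(1-\varepsilon)$. By the claim and Cauchy–Schwarz,

$$\operatorname{avg}_{v,h}\varphi_\eta(W_{vh})\ge\frac{(1-\varepsilon)^2(1-3\varepsilon)}{(1-\varepsilon)^{-1}+\varepsilon}\,\mu(\eta_H).$$

Finally, $\ln(1/\eta_H)\ge\frac{1-\varepsilon}{1+\varepsilon}\ln N$. Lemma II therefore gives

$$1/\gamma_L\ge(1-O(\varepsilon))M\rho^\star. \tag{21}$$

The SINR of a given code can be evaluated in polynomial time. An algorithm achieving ratio $(1-\varepsilon')\rho^\star$ would thus distinguish (20) from (21) once $\varepsilon$ is small enough relative to $\varepsilon'$. By Proposition I, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

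### I. Proof of Theorems III and IV for $L<M$

Given triples of distinct indices, it is NP-complete to decide whether some $z\in\{0,1\}^r$ satisfies $z_a+z_b+z_c=1$ for every triple $(a,b,c)$ [19].

Use $r$ groups of $L+1$ pulses, and take $p=\mathbf 1$. Let $\mathcal V$ consist of the vectors whose $M$-dimensional blocks are constant within each group. Put $\Sigma=I+t\,\Pi_{\mathcal V^\perp}$, so that $\kappa=t+1$.

Arrange the two-way responses of group $i$ as the columns of an $M\times(L+1)$ matrix $Y^{(i)}$, and let $z_i$ be its $L$th diagonal entry. Consider the affine equations

$$Y^{(i)}=\big[\operatorname{diag}(\underbrace{1,\dots,1}_{L-1},z_i,1-z_i);\ 0\big]\ \text{ for all }i,\qquad z_a+z_b+z_c=1\ \text{ for all triples}. \tag{22}$$

Replace each constant 1 by $p^\dagger y/(rL)$. The residuals then form a vector $\mathcal Ry$ that is linear in $y$. Set $K=t\,\mathcal R^\dagger\mathcal R$. Every solution of (22) has $p^\dagger y=rL$ and $\mathcal Ry=0$.

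If a Boolean solution exists, the corresponding $Y^{(i)}$ has $L$ nonzero columns, each a coordinate vector. Use these columns as $W_n$ throughout group $i$, and let each $C_n^\dagger$ be the appropriate coordinate vector or zero. Then $\|C\|^2=rL$ and $\|W\|^2=rL(L+1)$, so

$$1/\gamma_L\le L+1 .$$

Suppose that no Boolean solution exists. Scale an optimal pair so that $\|C\|=1$ and $p^\dagger y=rL$, and put $W'=\Pi_{\mathcal V}W$. Then

$$(rL)^2/\gamma_L\ge t\big(\|\mathcal Ry\|^2+\|W-W'\|^2\big).$$

Assume that both norms on the right are at most $1/20$. The matrix $W_n'$ is constant within a group and has $L$ columns, so $Y^{(i)}$ is within $1/20$ of a matrix of rank at most $L$. It is also within $1/20$ of the diagonal matrix in (22). The smallest singular value of that diagonal matrix is therefore at most $1/10$, so $z_i$ is within $1/10$ of 0 or 1.

Round each $z_i$ accordingly. Every triple then has an integer sum within $3/10+1/20$ of one, so the rounded vector is a Boolean solution. This contradiction shows that

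$$1/\gamma_L\ge\frac{t}{400\,r^2L^2}.$$

The two cases differ by a factor of at least $t/(400\,r^2L^2(L+1))$. Taking $t$ to be a sufficiently large fixed power of $N$ proves Theorem IV(b).

Finally, fix an instance with no Boolean solution. The choice $z_i=1/3$ solves (22), and it is realized with $L+1$ waveforms by $W_n=[I_{L+1};\,0]$. Thus $\gamma_\infty$ stays bounded away from zero as $t\to\infty$, while $\gamma_L\to0$. This completes the proof of Theorem III. ∎
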